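# On the complexity of estimating the loss of linear decision rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

The loss of linear decision rules is the difference between the cost of the best affine policy and the true optimal value. We study it for multi-stage stochastic linear programs with bounded decisions, penalized constraints, and right hand sides affine in independent uniform random variables. Let $N$ bound the dimensions and the integer data, and let $T$ be the horizon. A randomized algorithm estimates the loss within a factor $\rho\ge2$, up to an additive error $1/N$, in time $N^{O(\min\{T,\,1+\log N/\log\rho\})}$. Our main result is that, under the randomized Exponential Time Hypothesis, this exponent has the right order for $\rho\ge\log N$, provided it exceeds a constant and the parameters depend regularly on $N$. Under that hypothesis, every factor $N^\gamma$, $\gamma>0$, is attainable in polynomial time, and no factor $N^{o(1)}$ is.

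**Key words:** multi-stage stochastic programming, linear decision rules, complete recourse, SAA method, hardness of approximation, sum-check protocol.

## 1 Introduction

A planner who replaces a multi-stage problem by its version in affine decision rules obtains a solvable problem, and would like to know what has been given up. A rough answer, even an order of magnitude, may be enough to decide whether to look for a better policy. We ask how much computation such an answer requires.

Let $\xi=(\xi_1,\dots,\xi_T)$, $T\ge1$, be a sequence of random vectors with $d$ entries in total, and put $\xi_{[t]}:=(\xi_1,\dots,\xi_t)$. Unless stated otherwise, the entries are independent and uniform on $[0,1]$. Consider the problem

$$
\begin{array}{ll}
\operatorname*{Min}\limits_{y(\cdot),z(\cdot)} & \mathbb E\big[\langle c,y\rangle+r\sum_{t=0}^T z_t\big]\\[1mm]
\text{s.t.} & A_t\,y_{[t]}+z_t\mathbf 1\ge b_t(\xi_{[t]}),\quad z_t\ge0,\quad 0\le y_t\le\mathbf 1,\qquad t=0,\dots,T.
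\end{array}\tag{1.1}
$$

Here the vector $y_t$ and the scalar $z_t$ are functions of $\xi_{[t]}$, $y_{[t]}:=(y_0,\dots,y_t)$, and $\mathbf 1$ is a vector of ones. The functions $b_t$ are affine, the other data are deterministic, and the constraints must hold with probability one. The variables $z_t$ make the recourse complete.

We say that an instance has *size* $N\ge2$ if $T$, $d$, the dimension of $y$ and the total number of rows are at most $N$, and all coefficients, including $r\ge1$, are integers of magnitude at most $N$. The number $N$ is part of the input. Logarithms are to base 2.

Let $v^*$ be the optimal value of (1.1), and let $v_{\rm aff}$ be its optimal value over affine $y(\cdot),z(\cdot)$. The latter is given by a linear program of polynomial size [3], [17, section 4.2]. The *loss* is

$$\Delta:=v_{\rm aff}-v^*\ge0 .$$

A number $\hat\Delta$ is a *$\rho$-estimate* of the loss if

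$$\Delta/\rho-1/N\le\hat\Delta\le\Delta+1/N. \tag{1.2}$$

Algorithms may be randomized, and must succeed with probability at least $2/3$.

Shapiro and Nemirovski [17, Remarks 2 and 6] recommend affine rules unless there is evidence that they are far from optimal, while noting that their quality on a given problem is usually impossible to assess. They also argue that multi-stage problems are intractable at medium accuracy. This suggests three questions.

(i) For which $\rho$ can a $\rho$-estimate be found in polynomial time?

(ii) How does the effort grow with the horizon?

(iii) How complicated must a decision rule be to recover a given fraction of the loss?

The answer to (i), under the randomized Exponential Time Hypothesis, is that any fixed positive power of $N$ is attainable and nothing subpolynomial is. As for (ii), under the same hypothesis and for $\rho\ge\log N$, the effort is $N^{\Theta(T)}$ until $T$ reaches the order of $\log N/\log\rho$, after which its exponent stops growing in order (Theorems 2 and 3). Concerning (iii), for fixed $k$, rules built from functions of $k$ random entries recover in the worst case a fraction $N^{-\Theta(1/k)}$ of the loss, up to the tolerance $1/N$. This last statement needs no complexity hypothesis (Theorems 1 and 4).

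The closest earlier work is that of Kuhn, Wiesemann and Georghiou [13], who bound the loss from above by applying affine rules to the dual problem as well. Richer rules are studied in [2, 5, 10]. To our knowledge, these methods come with no guarantee of the form (1.2). Worst-case bounds on the loss itself, in robust problems, are given in [4].

Known hardness results for two-stage linear problems concern very high accuracy [6, 9, 11], and the multi-stage result in [9] allows probabilities to depend on decisions. Sampling methods are polynomial for fixed $T$ [16, 18]. The methods of [7, 20] avoid exponential dependence on $T$ when the permitted error is proportional to $T$. We know of no earlier lower bound for estimating the loss in (1.1) within large factors.

Two of our tools are standard. Damping high-order terms by a noise operator comes from the analysis of functions on product spaces [15, chapter 8]. The lower bound simulates the sum-check protocol of [14]. Interactive proofs were applied to stochastic optimization in [8], and quasi-polynomial lower bounds were derived from protocols with long messages in [1]. The work here lies in adapting both tools to a large multiplicative gap under a fixed continuous distribution.

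## 2 Complexity of estimating the loss

Eliminating $z$, we can write $v^*=\inf\mathbb E\,\Phi(y(\xi),\xi)$, where

$$\Phi(y,\xi):=\langle c,y\rangle+r\sum_{t=0}^T\max\Big\{0,\ \max_i\big(b_t(\xi_{[t]})-A_ty_{[t]}\big)_i\Big\}.$$

The infimum is over *policies*, that is, measurable nonanticipative maps with values in the unit cube. The function $\Phi$ is jointly convex, and is Lipschitz in the $\ell_1$-norm with constant $L:=2N^3$.

A function has *order* $k$ if it is a sum of functions of at most $k$ entries of $\xi$ each. A *rule of order* $k$ is a policy $\operatorname{clip}f$, where $f$ is nonanticipative with coordinates of order $k$, and $\operatorname{clip}$ is the coordinatewise projection onto $[0,1]$. Let $v_k$ be the infimum of $\mathbb E\,\Phi$ over these rules.

Fix $\rho>1$. For independent $s,U$ uniform on $[0,1]$, define

$$
s':=\begin{cases}\rho s,& s\le 1/(2\rho),\\ 1-\rho(1-s),& s\ge1-1/(2\rho),\\ U,&\text{otherwise.}\end{cases}\tag{2.1}
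$$

The first two cases together have probability $1/\rho$. Conditionally on their union, and also on its complement, $s'$ is uniform. Put

$$\zeta(s):=\frac{\rho s-\mathbb E[s'\,|\,s]}{\rho-1}.$$

In the three cases, $\zeta$ equals $0$, $1$ and $(\rho s-\frac12)/(\rho-1)$, respectively. Hence $0\le\zeta\le1$. Also $\mathbb E\,\zeta=1/2$.

Apply this construction independently to all entries of $\xi$. We obtain a vector $\xi'$ distributed as $\xi$, and a vector $\zeta=\zeta(\xi)$ in the cube, such that

$$\xi=\rho^{-1}\mathbb E[\xi'\,|\,\xi]+(1-\rho^{-1})\zeta,\qquad \mathbb E\,\zeta=\mathbb E\,\xi. \tag{2.2}$$

Write $(Kf)(\xi):=\mathbb E[f(\xi')\,|\,\xi]$. Let $y$ be a policy of cost $v$, and let $(y^a,z^a)$ be an optimal affine solution. Then

$$\bar y(\xi):=\rho^{-1}(Ky)(\xi)+(1-\rho^{-1})\,y^a(\zeta(\xi))$$

is a policy, since all operations act entry by entry.

By continuity, the affine solution is feasible on the whole cube. Its cost is an affine function of the disturbance, so (2.2) gives $\mathbb E\,\Phi(y^a(\zeta),\zeta)\le v_{\rm aff}$. Using (2.2) again, together with Jensen's inequality, we get

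$$\mathbb E\,\Phi(\bar y,\xi)\le\rho^{-1}v+(1-\rho^{-1})v_{\rm aff}. \tag{2.3}$$

We show next that $\bar y$ is close to a function of low order. In one dimension, $K$ preserves constants and means. If $f$ has mean zero, then $Kf$ vanishes in the third case of (2.1), and therefore $\mathbb E(Kf)^2=\rho^{-1}\mathbb Ef^2$. Thus $\sqrt\rho\,K$ maps the space of mean zero functions isometrically into itself.

In dimension $d$, take the orthogonal decomposition $f=\sum_{I\subset\{1,\dots,d\}}f_I$, where $f_I$ depends only on the entries in $I$ and has mean zero in each of them. A tensor product of isometries is an isometry, so

$$(Kf)_I=Kf_I,\qquad \|Kf_I\|_2=\rho^{-|I|/2}\|f_I\|_2 .$$

The coordinates of $y$ have norm at most 1, and those of $y^a(\zeta(\xi))$ have order 1. Consequently, for $k\ge1$, every coordinate $f$ of $\bar y$ satisfies

$$\Big\|\sum_{|I|>k}f_I\Big\|_2\le\rho^{-(k+1)/2}. \tag{2.4}$$

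Deleting these terms preserves nonanticipativity, and clipping the result can only bring it closer to $\bar y$. The cost increases by at most $LN\rho^{-(k+1)/2}$. Letting $v$ tend to $v^*$ in (2.3), we have proved the following.

**Theorem 1** *For every instance of* (1.1) *of size $N$, every $k\ge1$ and every $\rho>1$,*

$$v_{\rm aff}-v_k\ge\Delta/\rho-2N^4\rho^{-(k+1)/2}.$$

*In particular, $v_{\rm aff}-v_k\ge N^{-12/(k+1)}\Delta-1/N$.*

To turn this into an algorithm, let $\rho\ge2$. Let $G$ be the least power of two with $G\ge4LN^2$, and let $k\ge1$ be the least integer with $\rho^{(k+1)/2}\ge8LN^2$. Then $k=O(1+\log N/\log\rho)$.

Divide each coordinate interval into $G$ equal parts, and let $\bar\xi$ be the center of the cell containing $\xi$. Replace $(\bar y,\xi)$ by its conditional expectation given $\bar\xi$. This preserves nonanticipativity, by independence, and preserves (2.3), by convexity. It also preserves (2.4), being an orthogonal projection which commutes with the decomposition above.

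On each coordinate use the orthonormal basis of $G$ Walsh functions, which take values $\pm1$ and include the constant. At most $(NG)^k$ of their products involve $k$ or fewer entries. Let $y_w(\bar\xi)$ be the general nonanticipative combination of these products, with coefficient vector $w$ in the box $\|w\|_\infty\le1$. The truncation of the averaged policy has this form. Define

$$\Psi(y,\xi):=\Phi(y,\xi)+L\|y-\operatorname{clip}y\|_1,\qquad \psi(w):=\mathbb E\,\Psi(y_w(\bar\xi),\bar\xi).$$

The function $\Psi$ is convex, polyhedral and $2L$-Lipschitz. It satisfies $\Psi(y,\xi)\ge\Phi(\operatorname{clip}y,\xi)$, with equality for $y$ in the cube. Since $\|\xi-\bar\xi\|_1\le N/G$, it follows that

$$
v^*\le\mathbb E\,\Phi(\operatorname{clip}y_w(\bar\xi),\xi)\le\psi(w)+\frac1{4N},\qquad
\min_w\psi(w)\le v_{\rm aff}-\frac\Delta\rho+\frac1{4N}.\tag{2.5}
$$

Minimization of $\psi$ is a two-stage problem. Its dimension, and the range and Lipschitz constant of its integrand, are $N^{O(k)}$. By Hoeffding's inequality and a net, as in [17, section 2], an average over $N^{O(k)}$ samples approximates $\psi$ uniformly within $1/(4N)$ with probability at least $2/3$. Its minimum $\hat\psi$ is found by linear programming. By (2.5), $v_{\rm aff}-\hat\psi$ is a $\rho$-estimate, and the clipped minimizer is a policy of cost at most $v_{\rm aff}-\Delta/\rho+1/N$.

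For short horizons the usual scenario tree is better (cf. [16, 18]). Put $V_T:=\Phi$ and

$$V_{t-1}(y_{[t-1]},\xi_{[t-1]}):=\mathbb E_{\xi_t}\min_{0\le y_t\le\mathbf 1}V_t(y_{[t]},\xi_{[t]}).$$

These are $L$-Lipschitz functions on cubes of dimension at most $2N$, and $v^*=\min V_0$. With $N^{O(1)}$ samples of each $\xi_t$, all $T$ expectations are approximated uniformly within $1/N^2$ with probability at least $2/3$. By backward induction, the linear program on the product of these samples has optimal value within $1/N$ of $v^*$. Its size is $N^{O(T)}$. Choosing the cheaper method gives our positive result.

**Theorem 2** *For an instance of* (1.1) *of size $N$ and an integer $\rho\ge2$, a $\rho$-estimate can be computed by a randomized algorithm in time*

$$N^{O(\min\{T,\ 1+\log N/\log\rho\})}.$$

## 3 How far can these bounds be improved?

We use the randomized Exponential Time Hypothesis:

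**(ETH)** For some $\delta>0$, no randomized algorithm with error probability at most $1/3$ decides 3-SAT with $n$ variables in time $O(2^{\delta n})$.

By the sparsification lemma [12] and splitting of variables [19], (ETH) implies the same statement, with a smaller $\delta$, for formulas with at most three literals per clause and at most three occurrences of each variable. We consider only such formulas, and $\delta$ denotes this smaller constant.

**Theorem 3** *Assume* (ETH). *There is a rational $c_0>0$ with the following property. Let $T(N)\ge1$ and $\rho(N)\ge2$ be integer functions, computable in time polynomial in $\log N$, such that for all large $N$*

$$T(2N)\le2T(N),\qquad \frac1{c_0}\le T(N)\le\frac{c_0\log N}{\log(\rho(N)\log N)}. \tag{3.1}$$

*Then no randomized algorithm computes $\rho(N)$-estimates for instances of* (1.1) *of size $N$ and horizon $T(N)$ in time $O(N^{c_0T(N)})$. This remains true for instances with $v_{\rm aff}=0$.*

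Before proving the theorem, we compare it with Theorem 2. All lower bounds in the following observations assume (ETH).

**Observation 1** For fixed $\gamma>0$, Theorem 2 gives the factor $\lceil N^\gamma\rceil$ in polynomial time, whatever the horizon. Conversely, given $a\ge1$, take a constant $T\ge a/c_0$ and $\gamma=c_0/(2T)$. Then (3.1) holds, so this factor is not attainable in time $O(N^a)$. Hence no polynomial time algorithm attains a factor $N^{o(1)}$.

**Observation 2** Suppose that $\rho\ge\log N$. The last inequality in (3.1) then holds for all horizons up to

$$T_0:=\Big\lfloor \frac{c_0\lfloor\log N\rfloor}{2\lceil\log\rho\rceil}\Big\rfloor .$$

For problems of horizon at most $T$, apply Theorem 3 with $\min\{T,T_0\}$. Whenever this function meets the other conditions of the theorem, the optimal exponent of $N$ is

$$\Theta\big(\min\{T,\ \log N/\log\rho\}\big).$$

For example, with unrestricted horizon the complexity is $N^{\Theta(\log N/\log\log N)}$ for $\rho=\lceil\log N\rceil$, and $N^{\Theta(\sqrt{\log N})}$ for $\rho=2^{\lceil\sqrt{\log N}\rceil}$.

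**Observation 3** In the hard instances, doing nothing is feasible and is the best affine policy. The loss is therefore the optimal expected profit $-v^*$, and the same bounds apply to approximating this profit in the sense of (1.2).

The idea of the proof is as follows. The decision maker stakes an amount $x$ on the claim that a certain sum vanishes, and must defend it against challenges. Each challenge has its own random entry, and must be answered when that entry is small compared with $x$. A large stake may activate incompatible challenges at once, while a small stake may activate none.

To separate these two effects we use $B$ independent groups of $q$ challenges at each stage. Two challenges in the same group start to occur at stakes of order $1/(q\sqrt B)$. One challenge in some group occurs already at stakes of order $1/(qB)$. This gives a gap of about $\sqrt B$, at the price of $B^T$ copies of the protocol.

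### 3.1 A multi-stage program which checks a sum

Take a formula with $n$ variables, $n$ large, and $m\le3n$ clauses. The construction uses a prime $p\in[n^3,2n^3]$ and positive integers $h,\ell,T,B$ such that

$$u:=\ell T\le n,\qquad n\le hu\le2n,\qquad D:=3h2^h\le n. \tag{3.2}$$

Add unused variables to bring their number to $hu$, and let $S_0$ be the number of satisfying assignments.

Work in the field $\mathbb F$ of $p$ elements, and put $H:=\{0,\dots,2^h-1\}$. Regard the Boolean variables as the binary digits of $u$ elements of $H$. Each digit is given on $H$ by a polynomial of degree less than $2^h$. Represent the $i$-th clause by $P_i:=1-\prod(1-\text{literal})$, with these polynomials substituted for the variables. Then $P:=P_1\cdots P_m$ has degree at most $D$ in each of its $u$ arguments, and on $H^u$ it is the indicator of the satisfying assignments.

For a word $w\in\mathbb F^i$, $0\le i\le u$, put

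$$S(w):=\sum_{w'\in H^{u-i}}P(w,w').$$

Thus $S(\emptyset)=S_0\bmod p$. Let $\mathcal P$ be the set of univariate polynomials over $\mathbb F$ of degree at most $D$, and write $\Sigma\pi:=\sum_{e\in H}\pi(e)$. For $i<u$, the polynomial $\pi_w(e):=S(we)$ belongs to $\mathcal P$, and $\Sigma\pi_w=S(w)$.

Divide the $u$ arguments into $T$ consecutive blocks of length $\ell$. Let $I_i$ be the set of blocks on which $P_i$ depends, so that $|I_i|\le3$. Fix $E\subset\mathbb F$ whose cardinality is a power of two exceeding $p/2$. The set of *challenges* is $J:=E^\ell$, and $q:=|J|$.

For each stage $t\ge1$, group $b\in[B]:=\{1,\dots,B\}$ and challenge $j\in J$, let $s_{t,b,j}$ be an affine function of $\xi_t$, nonnegative on the cube. These functions are specified later. The vector $\xi_1$ has two further entries $\eta,\eta'$, not used by them.

The decision variables, all with values in $[0,1]$, are:

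- a scalar $x$ at stage 0 and a scalar $g$ at stage 1;
- at stage $t=0,\dots,T$, a vector $\mu^\beta_\emptyset$ indexed by $\mathbb F$ for every $\beta\in[B]^t$;
- at stage $t<T$, for every $\beta\in[B]^t$, vectors $\mu^\beta_w$ indexed by $\mathbb F$ for $1\le|w|\le\ell$, and vectors $\lambda^\beta_w$ indexed by $\mathcal P$ for $0\le|w|<\ell$, where $w$ runs over words in $E$;
- at stage $T$, vectors $\omega^\beta_0,\dots,\omega^\beta_m$ indexed by $\mathbb F$ for every $\beta\in[B]^T$.

The vectors $\mu$ distribute the stake among claimed values of partial sums, the vectors $\lambda$ distribute it among polynomials supporting those claims, and the vectors $\omega$ evaluate $P$.

For all $a\in\mathbb F$ and all admissible indices, impose

$$\mu^\emptyset_\emptyset(0)\ge x, \tag{3.3}$$

$$\sum_{\pi:\,\Sigma\pi=a}\lambda^\beta_w(\pi)\ge\mu^\beta_w(a),\qquad \mu^\beta_{we}(a)\ge\sum_{\pi:\,\pi(e)=a}\lambda^\beta_w(\pi)\quad(e\in E), \tag{3.4}$$

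$$\mu^{\beta b}_\emptyset(a)\ge\mu^\beta_j(a)-s_{t,b,j}\qquad(\beta\in[B]^{t-1},\ b\in[B],\ j\in J). \tag{3.5}$$

For $\beta=(b_1,\dots,b_T)$, $1\le i\le m$ and $\mathbf j=(j_t)_{t\in I_i}\in J^{I_i}$, impose

$$\omega^\beta_0(1)\ge x,\qquad \omega^\beta_i\big(aP_i(\mathbf j)\big)\ge\omega^\beta_{i-1}(a)-\sum_{t\in I_i}s_{t,b_t,j_t}, \tag{3.6}$$

$$\omega^\beta_m(a)+\sum_{a'\ne a}\mu^\beta_\emptyset(a')\le x. \tag{3.7}$$

Finally, impose

$$g\ge x-\eta-\eta',\qquad g\le1-\eta,\qquad g\le1-\eta'. \tag{3.8}$$

Assign each inequality to the last stage $t$ of a variable occurring in it, and allow it to be violated by $z_t$. The objective is

$$-x+r\,\mathbb EZ,\qquad Z:=\sum_{t=0}^Tz_t,\qquad r:=10n^4 .$$

This is a problem of the form (1.1).

### 3.2 The value of the program

**Lemma 1** *We have $v_{\rm aff}=0$.*

*Proof.* The zero solution is feasible. Consider any affine solution; it satisfies the constraints on the whole cube. Fix all entries except $\eta,\eta'$ at $1/2$. By (3.8) and $g\ge0$,

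$$x-z_1(0,0)\le g(0,0)=g(1,0)+g(0,1)-g(1,1)\le z_1(1,0)+z_1(0,1).$$

The four corner values of $z_1$ are nonnegative and have mean $\mathbb Ez_1$. Thus $x\le4\,\mathbb Ez_1$, and the cost is nonnegative. ∎

For a number $x$, say that there is a *collision* if $s_{t,b,j}<x$ and $s_{t,b,j'}<x$ for some $t,b$ and some $j\ne j'$.

**Lemma 2** *If $p$ divides $S_0$, then for every $x\in(0,1]$,*

$$v^*\le-x\big(1-rT\operatorname{Prob}\{\text{collision}\}\big).$$

*Proof.* Let $j(t,b)$ minimize $s_{t,b,j}$ over $j$. For $\beta=(b_1,\dots,b_t)$, let $W^\beta$ be the concatenation of $j(1,b_1),\dots,j(t,b_t)$. Give each vector a single nonzero entry, equal to $x$. Its position is $S(W^\beta w)$ for $\mu^\beta_w$, it is $\pi_{W^\beta w}$ for $\lambda^\beta_w$, and it is $(P_1\cdots P_i)(W^\beta)$ for $\omega^\beta_i$. Put $g:=[x-\eta-\eta']_+$. These decisions are nonanticipative.

Since $S(\emptyset)=0$, all inequalities hold without violation, except possibly those in (3.5) and (3.6) which contain a term $s_{t,b,j}$ with $j\ne j(t,b)$. If there is no collision, such a term is at least $x$, and these inequalities hold too. In any case they are violated by at most $x$, and they belong to stages $1,\dots,T$. So we can take $Z=0$ without a collision and $Z\le Tx$ with one. ∎

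**Lemma 3** *Suppose that $p$ does not divide $S_0$. For each $t$, let $(b_t,j_t)$ be a function of $\xi_t$ such that $j_t$ is uniform on $J$ and $s_t:=s_{t,b_t,j_t}$ satisfies $\mathbb Es_t\le\kappa$. Then $v^*\ge-r\kappa$.*

*Proof.* Take a feasible solution and follow the random path $(b_1,\dots,b_T)$. The weight placed on false claims is

$$\phi_t(w):=\sum_{a\ne S(j_1\dots j_tw)}\mu^{b_1\dots b_t}_w(a),$$

which is a function of $\xi_{[t]}$. Since $S(\emptyset)\ne0$, (3.3) gives $\phi_0(\emptyset)\ge x-z_0$.

Let $t<T$ and $|w|<\ell$. By the first inequality in (3.4), the polynomials with $\Sigma\pi\ne S(j_1\dots j_tw)$ carry total weight at least $\phi_t(w)-pz_t$. Each of them differs from $\pi_{j_1\dots j_tw}$, and so agrees with it at no more than $D$ points. With $\theta:=1-D/|E|$, the second inequality in (3.4) yields

$$\frac1{|E|}\sum_{e\in E}\phi_t(we)\ge\theta\,\phi_t(w)-2pz_t .$$

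Iterating $\ell$ times, we see that the average of $\phi_t(j)$ over $j\in J$ is at least $\theta^\ell\phi_t(\emptyset)-2p\ell z_t$. By (3.5),

$$\phi_{t+1}(\emptyset)\ge\phi_t(j_{t+1})-p(s_{t+1}+z_{t+1}).$$

The challenge $j_{t+1}$ is uniform and independent of $\xi_{[t]}$. Therefore

$$\mathbb E\phi_{t+1}(\emptyset)\ge\theta^\ell\,\mathbb E\phi_t(\emptyset)-2p\ell\,\mathbb Ez_t-p\,\mathbb Ez_{t+1}-p\kappa .$$

By (3.2), $\theta^u\ge1-2/n\ge1/2$. Hence

$$\mathbb E\phi_T(\emptyset)\ge x/2-(2p\ell+p+1)\,\mathbb EZ-Tp\kappa. \tag{3.9}$$

On the other hand, apply (3.6) successively with the challenges $j_1,\dots,j_T$. For $a^*:=P(j_1\dots j_T)=S(j_1\dots j_T)$ this gives

$$\omega^{b_1\dots b_T}_m(a^*)\ge x-(m+1)z_T-\sum_{i=1}^m\sum_{t\in I_i}s_t .$$

Inequality (3.7) with $a=a^*$ now implies

$$\mathbb E\phi_T(\emptyset)\le(m+2)\,\mathbb EZ+3m\kappa. \tag{3.10}$$

Combining (3.9) and (3.10), we obtain

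$$x/2\le(2p\ell+p+m+3)\,\mathbb EZ+(Tp+3m)\kappa\le5n^4(\mathbb EZ+\kappa).$$

That is, $-x+r\,\mathbb EZ\ge-r\kappa$. ∎

### 3.3 Proof of Theorem 3

Let $\rho\ge2$ and $T\le\sqrt n$ be integers, and choose

$$h:=\Big\lfloor\frac{\log n}4\Big\rfloor,\qquad \ell:=\Big\lceil\frac n{hT}\Big\rceil,\qquad M:=320\,n^7\rho,\qquad B:=M^2 .$$

Conditions (3.2) hold for large $n$. Take the $s_{t,b,j}$ to be distinct entries of $\xi_t$, so that they are independent and uniform. Put $\Delta_0:=r/(Bq)$. By Lemma 1, $\Delta=-v^*$.

*The gap.* Suppose first that $p$ does not divide $S_0$. Let $(b_t,j_t)$ be the position of the least of the $Bq$ numbers $s_{t,b,j}$. This position is uniform, and the least number has mean $1/(Bq+1)$. Lemma 3 gives $\Delta\le\Delta_0$.

Suppose next that $p$ divides $S_0$, and take $x:=1/(4n^3Mq)$. A collision has probability at most $TB(qx)^2/2$, and so

$$rT\operatorname{Prob}\{\text{collision}\}\le\frac{10n^4T^2}{32n^6}\le\frac12 .$$

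Lemma 2 gives $\Delta\ge x/2=4\rho\Delta_0$.

If $N\ge Bq$, then $1/N\le\Delta_0$. A $\rho$-estimate is then at most $2\Delta_0$ in the first case and at least $3\Delta_0$ in the second. It therefore decides whether $p$ divides $S_0$.

A positive integer $S_0\le2^{2n}$ has at most $2n$ prime divisors, while for large $n$ the interval $[n^3,2n^3]$ contains more than $2n$ primes. Thus estimates for $2n+1$ primes decide whether $S_0=0$. Repeating each computation $O(\log n)$ times makes the total error probability less than $1/3$.

*The size.* The numbers of variables, rows and random entries are at most $n^{O(1)}B^Tq^3|\mathcal P|$. All coefficients other than $r$ are $0$ or $\pm1$. Since $T\le\sqrt n$,

$$\log q\le\ell\log p=O(n/T),\qquad \log|\mathcal P|=(D+1)\log p=O(n/T).$$

Hence there is an absolute constant $C\ge1$ with the following property. Whenever

$$\log N\ge C\big(n/T+T\log(n\rho)\big), \tag{3.11}$$

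the instance has size $N$, we have $N\ge Bq$, and the instance can be written down in time $N^C$.

*The choice of $N$.* Fix a rational $c_0>0$ with $c_0\le1/(8C)$ and $8C^2c_0<\delta$. Given $n$, let $N$ be the least power of two with $T(N)\log N\ge2Cn$, and use $T=T(N)$, $\rho=\rho(N)$. As $n$ grows, so does $N$. By minimality and the first condition in (3.1), for large $n$,

$$2Cn\le T\log N\le8Cn. \tag{3.12}$$

Since $T\le c_0\log N$, we have $T^2\le8Cc_0n\le n$, as required above. Also $n\le\log^2N$, and so (3.1) gives

$$CT\log(n\rho)\le2CT\log(\rho\log N)\le2Cc_0\log N\le\tfrac12\log N .$$

Together with the left inequality in (3.12), this proves (3.11).

An algorithm as in the theorem would therefore decide satisfiability in time $n^{O(1)}(N^C+N^{c_0T})$. By (3.12) and $T\ge1/c_0$, this is at most $n^{O(1)}2^{8C^2c_0n}$, contradicting (ETH). ∎

## 4 Two further examples

### 4.1 The order of the decision rules

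The exponent $12/(k+1)$ in Theorem 1 can be improved by at most a constant factor. This is visible already in two-stage problems.

**Theorem 4** *For every $k\ge1$ and $N\ge2^{k+1}$ there is an instance of* (1.1) *of size $N$, with $T=1$ and $\Delta=1$, such that*

$$v_{\rm aff}-v_k\le8(k+1)N^{-1/(k+1)} .$$

*Proof.* Let $d:=k+1$. For a vertex $\sigma\in\{0,1\}^d$, the function $\|\xi-\sigma\|_1$ is affine on the cube. Call $\sigma$ odd or even according to its number of ones. With scalar decisions $x$ at stage 0 and $y$ at stage 1, both in $[0,1]$, minimize $-x+N\,\mathbb Ez$ subject to $z\ge0$ and

$$y+z\ge x-\|\xi-\sigma\|_1\quad(\sigma\text{ odd}),\qquad y-z\le\|\xi-\sigma\|_1\quad(\sigma\text{ even}).$$

By the triangle inequality, $x=1$, $z=0$ and $y=\max_{\sigma\text{ odd}}[1-\|\xi-\sigma\|_1]_+$ are feasible, so $v^*=-1$. As $d\ge2$, the average of an affine function over the vertices of either parity equals its expectation. Every affine solution thus has $x\le2\,\mathbb Ez$, which gives $v_{\rm aff}=0$.

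Now let $x>0$ and $y=\operatorname{clip}f$, with $f$ of order $k$. Take $\xi$ with $\|\xi\|_1\le x/4$, and obtain $\xi^\sigma$ by replacing each entry $s$ of $\xi$ by $1-s$ wherever $\sigma$ has a one. Each summand of $f$ ignores some entry, so the sums of $f(\xi^\sigma)$ over odd and over even $\sigma$ coincide.

If $z<x/4$ at all the points $\xi^\sigma$, then $f>x/2$ at the odd ones and $f<x/2$ at the even ones, which is impossible. The $2^d$ reflected simplices are disjoint, each of volume $(x/4)^d/d!$. Hence $\mathbb Ez\ge(x/4)^{d+1}/d!$. The cost is at least $-x$, and it can be negative only if

$$x<4(4\,d!/N)^{1/d}\le8dN^{-1/d}.\qquad ∎$$

### 4.2 Bernoulli disturbances

Replace the uniform entries of $\xi$ by independent fair bits. The affine problem is unchanged, since it depends only on the mean and on the convex hull of the support. Its loss, however, can no longer be estimated efficiently unless NP-hard problems can be solved efficiently.

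**Theorem 5** *For* (1.1) *with independent fair bits, it is NP-hard under Turing reductions to distinguish $\Delta=0$ from $\Delta=1$, even with $N$ written in unary.*

*Proof.* Use the construction of section 3.1 with $h=\ell=B=1$ and $T=n$. Then $D=6$, and the size is polynomial in $n$. Let $\log|E|$ bits of $\xi_t$ encode an element $j_t\in E$. Let $s_{t,1,j}$ be the Hamming distance between these bits and the code of $j$, which is an affine function of $\xi_t$.

The proofs of Lemmas 1–3 apply unchanged. Lemma 3 holds with $\kappa=0$, and for $x=1$ there is never a collision. Since the cost is always at least $-1$, we get $\Delta=1$ if $p$ divides $S_0$, and $\Delta=0$ otherwise. As before, $2n+1$ primes decide satisfiability. ∎

**Remark 1** The difference between the two distributions enters through (2.1). The uniform distribution restricted to a neighborhood of the endpoints is a scaled copy of itself, carrying little probability. A Bernoulli variable has all of its probability at the endpoints.

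**Remark 2** Our bounds do not match for very small factors. For constant $\rho\ge2$ and unrestricted horizon, Theorem 2 gives time $N^{O(\log N)}$, while Theorem 3 gives the conditional lower bound $N^{\Omega(\log N/\log\log N)}$. We do not know which is correct.
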